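# Minimax Optimal Learning by Minimal Norm Interpolation in a Fixed Reproducing Kernel Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare minimal norm interpolation of noisy data in a fixed reproducing kernel Hilbert space (RKHS) and in a fixed semi-inner-product reproducing kernel Banach space (s.i.p. RKBS), under a truncated squared loss. In a separable RKHS, with noise variance bounded below and fourth moments bounded above, the risk is never $O((\log n)^{-b})$ for any $b>2$. In an s.i.p. RKBS it can be optimal. Suppose that the inputs lie in a cube and have a density bounded above and below. For labels $\pm1$, the minimax risk of any family of such distributions that is closed under flipping the labels is attained up to an additive $O(1/n)$. For Gaussian noise of known variance and regression functions bounded by one, a single space attains the minimax rates of any countably many classes whose rates have the form $n^{-a}$, $0<a<1$. These spaces do not depend on $n$. Each has the same functions and the same smooth kernel as an RKHS, and its norm is within a factor $1+\varepsilon$ of the Hilbert norm. For Hölder classes with noisy binary labels, we also obtain optimal interpolation by renorming an intersection of two Besov spaces.

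**Keywords:** reproducing kernel Banach spaces, semi-inner-products, minimal norm interpolation, support vector machines, minimax risk

## 1. Introduction

A kernel method fixes a normed space of functions and selects, among those that fit the data, a function of small norm. Zhang et al. (2009) extended this principle from Hilbert spaces to uniformly convex and uniformly Fréchet differentiable spaces, which they called s.i.p. RKBS. They proved existence, uniqueness and representer theorems for the standard learning schemes. Their motivation was that the richer geometry of Banach spaces should yield better learning algorithms. They also observed that a reproducing kernel no longer determines the norm.

This paper asks how much that freedom is worth statistically. We concentrate on minimal norm interpolation. This scheme has no parameter, so its performance is due to the norm alone. We require one space to serve all sample sizes.

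Much is known about noisy interpolation in particular Hilbert spaces. It is inconsistent in fixed dimension for the Laplace kernel and for various Sobolev and translation invariant kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023). Li et al. (2024) excluded polynomial rates under spectral and embedding conditions on the kernel. Bartlett et al. (2020) characterized consistency for features with independent subgaussian coordinates.

Optimal rates have been obtained by interpolating local averages (Belkin et al., 2019), and nearly optimal rates by kernels that change with the sample size (Haas et al., 2023). Both methods absorb the noise in narrow spikes, an idea that we also use. For Banach spaces, Combettes et al. (2018) proved consistency of regularized schemes, and Donhauser et al. (2022) obtained fast rates for $\ell^p$ interpolation in growing dimension. Lu et al. (2024) and Ashlagi et al. (2026) studied which classes embed into Banach spaces suitable for learning. We know of no earlier result that gives minimax rates for arbitrary classes by interpolation in a fixed space.

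We first show that no separable RKHS interpolates nondegenerate noise at a polynomial rate. No spectral assumption is needed. We then show that an arbitrarily small change of norm can remove this obstruction completely. For input densities bounded above and below, interpolation in a suitable s.i.p. RKBS reproduces any given algorithm for binary labels, provided the algorithm ignores the order of the sample and is odd in the labels. For real labels, it matches the averaged risk of any scale equivariant algorithm up to a constant factor and an additive $O(1/n)$. Minimax optimality follows, with no convexity, smoothness or entropy condition on the class. In spirit these results resemble the simulation of general algorithms by stochastic gradient descent in Abbe and Sandon (2020). They are existence theorems, and we make no claim of computational efficiency.

Section 2 fixes the setting, and Section 3 treats Hilbert spaces. The Banach spaces are constructed in Section 4 and applied in Section 5. Their kernels degenerate at a face of the cube. Section 6 shows that, for Hölder classes, a classical translation invariant function space can be used instead. Section 7 concludes, and the appendix proves two auxiliary results.

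## 2. Learning Schemes and Their Risks

All spaces are real, $\mathbb N_n:=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean or Hilbert norm. An **s.i.p. RKBS** on $X$ is a uniformly convex and uniformly Fréchet differentiable Banach space $\mathcal B$ of functions on $X$ with continuous point evaluations. Its dual must also be identified with a space of functions having continuous point evaluations. When $\mathcal B$ is separable and $X$ is infinite, this can always be arranged. Choose elements $k_x\in\mathcal B$, $x\in X$, with dense span, and identify $\nu\in\mathcal B^*$ with $x\mapsto\nu(k_x)$. The reproducing kernel is then $K(x,x')=k_x(x')$.

For a sample $\mathbf z=((x_j,y_j):j\in\mathbb N_n)$ we consider three schemes.

- The **minimal norm interpolant** $f_{\mathbf z}$ minimizes $\|f\|_{\mathcal B}$ subject to $f(x_j)=y_j$, $j\in\mathbb N_n$.
- The **regularization network** minimizes $\sum_j|f(x_j)-y_j|^2+\mu\|f\|_{\mathcal B}^2$.
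- For labels $\pm1$, the **support vector machine** minimizes $\|f\|_{\mathcal B}$ subject to $y_jf(x_j)\ge1$, $j\in\mathbb N_n$. This is the hard margin version without offset.

Each problem has a unique solution whenever it is feasible.

**Definition 1** *A **learning algorithm** $A$ assigns to each sample $\mathbf z$ of size $n\ge0$ a function $A_n(\mathbf z)$ on $X$, with $A_n(\mathbf z)(x)$ jointly Borel. It is **equivariant** if multiplying all labels by $t\ne0$ multiplies the output by $t$. An algorithm for labels $\pm1$ is **symmetric** if its output is unchanged by reordering the sample and changes sign when all labels do.*

Let $\rho$ be a distribution on $X\times\mathbb R$ with integrable labels, input marginal $\rho_X$ and regression function $f_\rho(x):=\mathbb E[y\mid x]$. Put $\ell(t):=\min\{t^2,4\}$ and
$$R_n(A,\rho):=\mathbb E\,\ell\big(A_n(\mathbf z)(x_0)-f_\rho(x_0)\big),$$
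where $\mathbf z\sim\rho^n$ and $x_0\sim\rho_X$ are independent. We write $R_n(\mathcal B,\rho)$ for the risk of minimal norm interpolation in $\mathcal B$. An infeasible problem is charged the loss $4$.

If $|f_\rho|\le1$, this risk dominates the mean squared error of the prediction clipped to $[-1,1]$. It equals the mean squared error for predictions already in $[-1,1]$. Truncation therefore does not change the minimax risk of such classes.

## 3. Interpolation in Reproducing Kernel Hilbert Spaces

In a separable RKHS, the kernel section at a test point is eventually approximated by the sections at the sample points. We show that this progress must be paid for by sensitivity to noise.

**Theorem 2** *Let $\mathcal H$ be a separable RKHS of measurable functions on a measurable space $X$. Suppose that, for almost every $x$, the noise $y-f_\rho(x)$ has conditional variance at least $\sigma^2>0$ and conditional fourth moment at most $M$. Then $R_n:=R_n(\mathcal H,\rho)$ satisfies*
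$$\sum_{k\ge1}\Big(\sqrt{R_{2^k}}+\sqrt{R_{2^k+1}}\Big)=\infty .$$
*In particular, $R_n$ is not $O((\log n)^{-b})$ for any $b>2$.*

**Proof** Let $K_x$ be the kernel section at $x$, and let $x_0,x_1,\dots$ be independent with law $\rho_X$. Suppose first that $K_{x_1},\dots,K_{x_m}$ are linearly dependent with positive probability, for some $m$. The labels then violate the linear relation with positive probability. Splitting a large sample into blocks of size $m$ shows that $R_n\to4$. We may therefore assume that the sections are almost surely linearly independent.

Let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{K_{x_j}:j\in\mathbb N_n\}$. Write
$$\Pi_nK_x=\sum_{j\in\mathbb N_n}L_{n,j}(x)K_{x_j},\qquad v_n(x):=\sum_{j\in\mathbb N_n}L_{n,j}(x)^2,\qquad e_n:=\mathbb E\min\{v_n(x_0),1\}.$$
Then $f_{\mathbf z}(x)=\sum_jL_{n,j}(x)y_j$. Given the inputs, the error $Z=f_{\mathbf z}(x_0)-f_\rho(x_0)$ is a constant plus a sum of independent centered variables. Hence $\mathbb EZ^2\ge\sigma^2v_n(x_0)$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, with $C$ depending on $\sigma,M$. The Paley–Zygmund inequality gives
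$$e_n\le C'R_n. \tag{1}$$

Set $r_n(x):=K_x-\Pi_nK_x$, $u_n(x):=r_n(x)/|r_n(x)|$ and $G:=\{x:v_n(x)\le1\}$. Abbreviate $x=x_0$, $x'=x_{n+1}$, and let
$$L:=L_{n+1,n+1}(x)=\frac{\langle r_n(x),r_n(x')\rangle}{|r_n(x')|^2}.$$
Define $L'$ by exchanging $x$ and $x'$. Since $LL'=\langle u_n(x),u_n(x')\rangle^2\le1$,
$$\langle u_n(x),u_n(x')\rangle^2\le\min\{L^2,1\}+\min\{L'^2,1\}. \tag{2}$$
For $j\le n$ we have $L_{n+1,j}(x)=L_{n,j}(x)-L\,L_{n,j}(x')$. If $x,x'\in G$, it follows that $v_{n+1}(x)\le(1+|L|)^2+L^2\le5\max\{1,L^2\}$, and so
$$\min\{L^2,1\}\le\frac{5L^2}{\max\{1,v_{n+1}(x)\}}.$$
By exchangeability of $x_1,\dots,x_{n+1}$, the right side has expectation $5e_{n+1}/(n+1)$. Thus (2) shows that the operator $\Sigma:=\int_Gu_n\otimes u_n\,d\rho_X$ satisfies
$$\mathbb E\|\Sigma\|_{HS}^2\le\frac{10e_{n+1}}{n+1}.$$

The projection $\Pi:=\Pi_{2n}-\Pi_n$ has rank $n$ and does not involve $x_0$. Put
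$$\Delta_n:=1-\frac{|r_{2n}(x_0)|^2}{|r_n(x_0)|^2}=|\Pi u_n(x_0)|^2 .$$
Using $\operatorname{tr}(\Pi\Sigma)\le\sqrt n\,\|\Sigma\|_{HS}$, we obtain
$$\mathbb E\Delta_n\le\mathbb P(x_0\notin G)+\mathbb E\operatorname{tr}(\Pi\Sigma)\le e_n+\sqrt{10e_{n+1}}.$$

If the series in the theorem converged, (1) would give $\sum_k\Delta_{2^k}<\infty$ almost surely. As each $\Delta_n<1$, the norms $|r_{2^k}(x_0)|$ would have a positive limit. But by separability $K_{x_0}$ almost surely lies in the support of its law, and so is a limit point of $(K_{x_j})_{j\ge1}$. Hence $|r_n(x_0)|\to0$, a contradiction. ■

## 4. Construction of Almost Hilbertian S.i.p. RKBS

We shall arrange that one sample point is far more expensive to fit than all the others. The direction of the interpolant is then confined to a small cap of the unit sphere, and the shape of this cap decides how the remaining data are extended. We first design the shapes, then place infinitely many of them on one Hilbert sphere.

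### 4.1 Convex Functions with Prescribed Minimizers

Call $\varphi:\mathbb R^N\to[0,\infty)$ a **penalty** if it is $C^\infty$ and its Hessian is bounded below by a positive multiple of the identity. For $J\subseteq\mathbb N_N$ and $v\in\mathbb R^J$, let $u^\varphi(J,v)$ minimize $\varphi(u)$ subject to $u_l=v_l$, $l\in J$.

The first lemma uses rapidly decreasing weights to make minimization sequential. A similar device appears in optimal transport (Carlier et al., 2010).

**Lemma 3** *Let $a_1\in\mathbb R$ and $a_l\in C_c^\infty(\mathbb R^{l-1})$ for $2\le l\le N$. Define the completion $u$ of $(J,v)$ recursively by $u_l=v_l$ for $l\in J$ and $u_l=a_l(u_1,\dots,u_{l-1})$ otherwise. For all $R,\delta>0$ there is a penalty $\varphi$ such that $u^\varphi(J,v)$ is within $\delta$ of the completion whenever $\max_l|v_l|\le R$.*

**Proof** For $N=1$ take $(u-a_1)^2$. For the induction step, let $\varphi_0$ be a penalty for the first $N-1$ coordinates with tolerance $\delta'$. Put $a:=a_N$ and $b:=1+\sup|a|$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-b,b]$ and $b|\chi''|\le1/2$. Set
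$$g(u,t):=t^2/2-\chi(t)a(u)+b\sup|\chi| .$$
This function is nonnegative, and $\nabla_ug$ and all second derivatives are bounded. Moreover $\partial_t^2g\ge1/2$, and $g(u,\cdot)$ is minimized at $a(u)$.

Let $\varphi(u,t):=\varphi_0(u)+wg(u,t)$. Its second derivative in the direction $(h,s)$ is at least
$$c|h|^2+w\big(s^2/2-C|h|^2-C|h||s|\big),$$
so $\varphi$ is a penalty for small $w>0$. At a constrained minimizer $(u,t)$, the derivatives of $\varphi_0$ in the free coordinates are $O(w)$. By strong convexity, $u$ is within $O(w)$ of the constrained minimizer of $\varphi_0$. Finally, $t=v_N$ if $N\in J$, and $t=a(u)$ otherwise. Since $a$ is Lipschitz, it suffices to take $\delta'$ and then $w$ small. ■

For binary data no ordering is needed. The next proof takes a maximum of supporting functions, as in Afriat (1967).

**Lemma 4** *For every $J\subseteq\mathbb N_N$ and $v\in\{-1,1\}^J$, let $u^{J,v}\in\mathbb R^N$ agree with $v$ on $J$ and have its other coordinates in $(-1,1)$. There is a penalty $\varphi$ with $u^\varphi(J,v)=u^{J,v}$ and $v_l\,\partial_l\varphi(u^{J,v})>0$ for $l\in J$.*

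**Proof** For a large $M$, set
$$q_{J,v}(u):=|u-u^{J,v}|^2+5N|J|+M\sum_{l\in J}(v_lu_l-1).$$
At $u^{J,v}$ this function equals $5N|J|$. If $(J',v')$ is a proper restriction of $(J,v)$, then $q_{J',v'}$ is at most $4N+5N(|J|-1)$ there. For every other $(J',v')\ne(J,v)$, its last sum is negative, so $q_{J',v'}(u^{J,v})<0$ once $M$ is large.

Thus $\max_{J',v'}q_{J',v'}$ coincides with $q_{J,v}$ near $u^{J,v}$. Its gradient at that point equals $Mv$ on $J$ and vanishes elsewhere. The maximum is $|u|^2$ plus a convex piecewise affine function. Convolve it with an even mollifier of small support and add a constant. This gives a penalty with the same gradients at the points $u^{J,v}$. ■

### 4.2 The Feature Space

Split the coordinates of $\ell^2$ into finite groups. The $k$th group consists of a distinguished unit vector $e_k$ and $N_k$ further coordinates. For $\xi\perp e_k$, let $\xi'$ be its component in these $N_k$ coordinates, and let $\xi'':=\xi-\xi'$. Fix $\varepsilon\in(0,1)$, and put $r_k:=2^{-k}\varepsilon$ and $\vartheta_k:=r_k^2/64$.

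**Lemma 5** *Let $\Psi_k$ be penalties on $\mathbb R^{N_k}$ with $\Psi_k(\xi')\le\vartheta_k$ for $|\xi'|\le r_k$, and set*
$$p_k(\xi):=1+2\vartheta_k+|\xi''|^2/8+\Psi_k(\xi').$$
*There is a uniformly convex and uniformly Fréchet differentiable norm on $\ell^2$ with $|w|\le\|w\|\le(1+\varepsilon)|w|$ such that, for every $k$ and $\xi\perp e_k$,*
$$\|e_k+\xi\|\ge p_k(\xi)\ \text{ if }|\xi|\le r_k,\qquad \|e_k+\xi\|=p_k(\xi)\ \text{ if }|\xi|\le r_k/8 .$$

**Proof** Fix $k$ and drop it from the notation. Let $q(\xi):=\sqrt{1+|\xi|^2}$. Choose a smooth even convex function $\theta$ with $\theta(t)=|t|$ for $|t|\ge\vartheta$. On $|\xi|\le r$ define
$$g:=\tfrac12\big(p+q+\theta(p-q)\big)\ge\max\{p,q\}.$$
There we have $1+\frac38|\xi|^2\le q\le1+\frac12|\xi|^2$. Hence $p-q\ge\vartheta$ for $|\xi|\le r/8$, and $q-p\ge\vartheta$ for $r/2\le|\xi|\le r$. So $g=p$ on the first set and $g=q$ on the second. Extend $g$ by $q$.

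The extension is smooth and satisfies $q\le g\le q+r^2$. On $|\xi|\le r$ its Hessian is bounded and dominates a convex combination of the Hessians of $p$ and $q$. Therefore $g$ is convex, and strongly convex on that ball.

Define $\|s(e_k+\xi)\|_k:=|s|g(\xi)$ for $s\ne0$, and $\|w\|_k:=|w|$ for $w\perp e_k$. This agrees with $|\cdot|$ outside the cone $C_k:=\{s(e_k+\xi):s\ne0,\ |\xi|<r\}$. At $w=e_k+\xi\in C_k$, the second derivative of $\|\cdot\|_k^2$ in the direction $aw+\zeta$, with $\zeta\perp e_k$, is
$$2\big(ag+\langle\nabla g,\zeta\rangle\big)^2+2g\,D^2g[\zeta,\zeta].$$
This is comparable to $a^2+|\zeta|^2$, with constants depending on $k$. Consequently $\|\cdot\|_k$ is a uniformly convex norm whose gradient is Lipschitz on the unit sphere. Also $|w|\le\|w\|_k\le(1+r_k^2)|w|$.

Put $\|w\|:=\sup_k\|w\|_k$. The cones are disjoint, so this norm equals $\|\cdot\|_k$ on $C_k$ and $|\cdot|$ outside all the cones. The stated inequalities follow.

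For uniform convexity, let $\|v_m\|=\|w_m\|=1$ and $\|v_m+w_m\|\to2$. After passing to a subsequence, either $v_m+w_m$ stays in one cone $C_k$, or $|v_m+w_m|\to2$. Uniform convexity of $\|\cdot\|_k$ or of $|\cdot|$ gives $v_m-w_m\to0$.

For differentiability, let $|w|=|h|=1$. By convexity,
$$\langle\nabla\|\cdot\|_k(w),h\rangle\le\frac{(1+r_k^2)|w+r_kh|-1}{r_k}\le\langle w,h\rangle+2r_k .$$
Thus the $k$th modification changes the gradient by at most $2r_k$. On the sphere, the gradient of $\|\cdot\|$ is therefore a uniform limit of Lipschitz maps. It is uniformly continuous, which gives uniform Fréchet differentiability. ■

### 4.3 The Feature Map

Let $X=[0,1]^d$. A **sequence of stages** consists, for each $k\ge1$, of disjoint compact sets $Z_k,Q_{k,1},\dots,Q_{k,N_k}\subseteq X$, all disjoint from the closure of $\bigcup_{j>k}Z_j$. A sample has **type** $(k,J,v)$ if it consists of

- one point of $Z_k$, with some label $y^*\ne0$, and
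- one point of each $Q_{k,l}$, $l\in J$, with label $y^*v_l$.

We call an s.i.p. RKBS $\mathcal B$ **$\varepsilon$-Hilbertian** if it has the same functions and the same reproducing kernel as an RKHS $\mathcal H$ with a $C^\infty$ kernel, and $\|f\|_{\mathcal H}\le\|f\|_{\mathcal B}\le(1+\varepsilon)\|f\|_{\mathcal H}$.

**Proposition 6** *Given a sequence of stages, penalties $\varphi_k$ on $\mathbb R^{N_k}$, and numbers $R_k,\delta_k>0$, there are an $\varepsilon$-Hilbertian s.i.p. RKBS and numbers $\beta_k>0$ with the following property. For every sample of type $(k,J,v)$ with $\max_l|v_l|\le R_k$, the minimal norm interpolant $f$ exists and satisfies*
$$|f(x)-y^*u^*_l|\le\delta_k|y^*|,\qquad x\in Q_{k,l},\ l\in\mathbb N_{N_k}, \tag{3}$$
*where $u^*:=u^{\varphi_k}(J,v)$. The same holds for the regularization network with $0<\mu\le\beta_k^2$. It holds for the support vector machine if the labels are $\pm1$ and $v_l\,\partial_l\varphi_k(u^*)\ge0$ for $l\in J$.*

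**Proof** Choose smooth functions $\psi_k$ and $\chi_{k,l}$ equal to $1$ on $Z_k$ and $Q_{k,l}$, respectively. Each is to vanish on the other sets of stage $k$ and on every $Z_j$ with $j>k$. Define $\Phi:X\to\ell^2$ by giving its $k$th group the coordinates
$$(\alpha_k\psi_k,\ b_k\chi_{k,1},\dots,b_k\chi_{k,N_k}).$$
We shall apply Lemma 5 with $\Psi_k(\xi'):=\kappa_k\varphi_k(\xi'/\eta_k)$. Starting from $\beta_0:=1$, choose the parameters of stage $k$ in the following order.

1. Take $b_k>0$ so small that the $k$th group of $\Phi$ has $C^k$ norm at most $2^{-k}\min_{j<k}\beta_j$ whenever $0<\alpha_k\le b_k$.
2. Take $\eta_k\in(0,1]$ with $\eta_k|u^*|\le r_k/8$ for all the data allowed at this stage. Set $\alpha_k:=\eta_kb_k$.
3. Take $\kappa_k>0$ so small that Lemma 5 applies, that $\kappa_k^2\le\vartheta_k$, and that the final estimate below gives (3).
4. Set $\beta_k:=\alpha_k\kappa_k^2/16$.

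Then $\Phi$ is $C^\infty$ and $|\Phi(x)|\le1$. The groups after the $k$th have total norm at most $\beta_k$.

Let $\mathcal B$ and $\mathcal H$ consist of the functions $\langle w,\Phi(\cdot)\rangle$, with the quotient norms induced by $\|\cdot\|$ and $|\cdot|$. Uniform convexity and uniform Fréchet differentiability pass to quotients. Identify $\mathcal B^*$ as in Section 2, using the sections of the kernel $\langle\Phi(x),\Phi(x')\rangle$ of $\mathcal H$. Then $\mathcal B$ is $\varepsilon$-Hilbertian.

To prove (3), drop $k$ and assume by homogeneity that $y^*=1$. Put $c:=1+2\vartheta$. The vector $w^*:=\alpha^{-1}(e+\eta u^*)$ represents the interpolant $\psi+\sum_lu_l^*\chi_l$, and
$$\|w^*\|=\alpha^{-1}\big(c+\kappa\varphi(u^*)\big)\le2/\alpha .$$
Let $w$ be the representative of $f$ of least norm. In all three schemes $\|w\|\le\|w^*\|$. In the regularization network, each residual is at most $\sqrt\mu\,\|w^*\|\le\kappa^2/8$.

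Let $s$ be the $e$-coordinate of $w$. At the sample point in $Z_k$ the earlier groups vanish, and the later groups contribute at most $\beta|w|\le\kappa^2/8$. Hence $\alpha s\ge1-\kappa^2/4$ in all three schemes. Writing $w=s(e+\xi)$, we find
$$\|e+\xi\|\le c+\kappa\varphi(u^*)+\kappa^2\le1+4\vartheta<\sqrt{1+r^2}.$$
Thus $|\xi|<r$. With $u:=\xi'/\eta$, Lemma 5 now gives
$$|\xi''|^2/8+\kappa\varphi(u)\le\kappa\varphi(u^*)+\kappa^2,\qquad \alpha sc\le c+\kappa\varphi(u^*). \tag{4}$$

In what follows, implied constants depend only on $\alpha,\varphi,R$, all of which were fixed before $\kappa$. By (4), $u$ is bounded, $\xi''=O(\sqrt\kappa)$ and $\alpha s=1+O(\kappa)$. For $x\in Q_{k,l}$,
$$f(x)=\alpha su_l+s\langle\xi'',\Phi(x)\rangle=u_l+O(\sqrt\kappa). \tag{5}$$
For $l\in J$ this yields $u_l=v_l+O(\sqrt\kappa)$ in the first two schemes, and $v_lu_l\ge1-O(\sqrt\kappa)$ in the third. The gradient $\nabla\varphi(u^*)$ is supported on $J$. In every case, therefore,
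$$\langle\nabla\varphi(u^*),u-u^*\rangle\ge-O(\sqrt\kappa).$$
Since $\varphi(u)\le\varphi(u^*)+\kappa$, strong convexity gives $|u-u^*|=O(\kappa^{1/4})$. Together with (5), this proves (3) for small $\kappa$. ■

## 5. Simulation of Learning Algorithms

Throughout this section $X=[0,1]^d$ and $\varepsilon\in(0,1)$. Fix a probability measure $\lambda$ on $\mathbb R$ with $\lambda(\{0\})=0$, and let $\rho_0$ be the product of Lebesgue measure and $\lambda$. For $\Lambda\ge1$, let $\mathcal P(\lambda,\Lambda)$ consist of the distributions $\rho\le\Lambda\rho_0$ with integrable labels and input density at least $1/\Lambda$.

Suppose that the input density is bounded above and below. Then the Cauchy law $\lambda$ covers bounded regression functions with Gaussian noise, and the uniform law on $\{-1,1\}$ covers all binary labels.

### 5.1 Real Labels

**Theorem 7** *For every equivariant algorithm $A$ there is an $\varepsilon$-Hilbertian s.i.p. RKBS $\mathcal B$ such that, for all $\Lambda\ge1$, $\rho\in\mathcal P(\lambda,\Lambda)$ and $n\ge1$,*
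$$R_n(\mathcal B,\rho)\le\frac{4\Lambda^2}{n}\sum_{m=0}^{n-1}R_m(A,\rho)+\frac{C_\Lambda}{n},$$
*where $C_\Lambda$ depends only on $\Lambda$. There are numbers $\mu_n>0$, independent of $\rho$, such that the regularization network with $0<\mu\le\mu_n$ obeys the same bound.*

**Proof** The sample point with the smallest first coordinate will select a stage. Its position determines a grid, and its fine position determines an ordering of that grid.

*Discretization.* For $i\ge1$ put $n_i:=4^i$. We choose

- a partition $\mathcal G_i$ of $X$ into dyadic cubes of a common side at most $2^{-i}$;
- a number $R_i$, a finite set $\Gamma_i\subset\mathbb R$, and a finite union $L_i\subseteq[-R_i,R_i]\setminus\Gamma_i$ of disjoint closed intervals;
- $\Gamma_i$-valued rules $D_{i,m}$, $0\le m\le n_i$, defined on samples of size $m$ with labels in $L_i$.

Each rule depends on inputs, including the test input, only through their cubes, and on labels only through their intervals. Write $\mathbf z/y^*$ for the sample with its labels divided by $y^*$. For independent $y^*\sim\lambda$, $\mathbf z\sim\rho_0^m$ and uniform $x_0$, we can make the conditions
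$$0<|y^*|\le R_i,\qquad y_j/y^*\in L_i\ \ (j\in\mathbb N_m),\qquad \big|y^*D_{i,m}(\mathbf z/y^*)(x_0)-A_m(\mathbf z)(x_0)\big|\le\frac1{n_i} \tag{6}$$
fail with arbitrarily small probability.

Indeed, $A_m(\mathbf z)=y^*A_m(\mathbf z/y^*)$. Approximate $A_m$ in probability, under the law of $(\mathbf z/y^*,x_0)$, by a continuous function of compact support. Let $\Gamma_i$ be a fine net of a long interval that avoids the atoms of the law of $y_1/y^*$. Obtain $L_i$ by deleting small neighborhoods of the points of $\Gamma_i$ from that interval. Then take a fine grid and round.

*The stages.* A *column* is the union of the cubes of $\mathcal G_i$ with the same first coordinate interval. Consider the columns in the strip
$$U_i:=\{x:2^{-i}<x^{(1)}\le2^{1-i}\},$$
omitting the rightmost column of $X$. Cut each into boxes of equal volume, one for every ordering of $\mathcal G_i$.

Each box defines a stage. The set $Z_k$ is a slightly smaller closed box in its interior. The sets $Q_{k,l}$ are slightly shrunken closed copies of the cubes of $\mathcal G_i$ to the right of its column, listed in the ordering attached to the box. Numbering the stages column by column from right to left gives a sequence of stages.

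For $u\in(\Gamma_i\cup L_i)^{l-1}$, regard the coordinates lying in $L_i$ as labels observed in the corresponding cubes. If there are $m$ of them, put $m':=\min\{\lfloor m/2\rfloor,n_i\}$. Let $a_l(u)$ be the prediction of $D_{i,m'}$ on $Q_{k,l}$ from the first $m'$ observations. This function is constant on each of finitely many disjoint compact boxes, so it extends to $C_c^\infty(\mathbb R^{l-1})$. Because $\Gamma_i\cap L_i=\emptyset$, the observed coordinates in the completion of any $v\in L_i^J$ are exactly those in $J$.

Apply Lemma 3 and then Proposition 6, each with bound $R_i$ and tolerance $1/(2n_iR_i)$. This defines $\mathcal B$.

*The good event.* For $n\le n_i$, consider a sample of size $n$ together with a test point. Call it *$i$-exceptional* if any of the following occurs:

- two of the $n+1$ inputs share a column of $\mathcal G_i$;
- an input lies in a part removed by the shrinking for this $i$;
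- (6) fails for some choice of a sample label $y^*$ and an ordered list of other sample points.

We make the choices above so that this event has probability at most $e^{-n_i^2}$ under $\rho_0$. Under $\rho$, its probability is then at most $\Lambda^{n+1}e^{-n_i^2}$.

Let $t:=\min_{j\in\mathbb N_n}x_j^{(1)}$. We have
$$\mathbb P(t>n^{-1/2})\le e^{-\sqrt n/\Lambda},\qquad \mathbb P(t<n^{-2})\le\frac\Lambda n,\qquad \mathbb P(x_0^{(1)}<t)=\frac1{n+1}.$$
Let $\Omega$ be the event that none of these three events occurs and that the data are not $i$-exceptional for any $i$ with $n_i\ge n$. Then $\mathbb P(\Omega^c)\le C_\Lambda/n$.

On $\Omega$ the leftmost sample point lies in a strip $U_i$ with $n_i\ge n$, and the sample has type $(k,J,v)$ for the corresponding stage. Only finitely many stages can occur for a given $n$. Let $\mu_n$ be the least of their numbers $\beta_k^2$.

Order $x_0$ and the other $n-1$ sample points as the stage prescribes. Suppose that $m$ of these sample points precede $x_0$, and let $\mathbf z'$ be the first $\lfloor m/2\rfloor$ of them. By Lemma 3, (3) and (6), the output $f$ of either scheme satisfies
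$$\big|f(x_0)-A_{\lfloor m/2\rfloor}(\mathbf z')(x_0)\big|\le2/n\qquad\text{on }\Omega. \tag{7}$$

*The risk.* We bound the expected loss of $A_{\lfloor m/2\rfloor}(\mathbf z')$ on $\Omega$. At the cost of a factor $n$, assume that $x_n$ is leftmost. Condition on $x_0$ and on the other sample points.

The columns available to $x_n$ have total volume at most $T:=\min_{1\le j<n}x_j^{(1)}$, and its density is at most $\Lambda$. Lebesgue measure on a column gives equal weight to all orderings of the grid, and hence to all orderings of the $n$ conditioned points. By exchangeability, the expected loss on $\Omega$ is at most
$$n\Lambda\cdot\frac1n\sum_{m=0}^{n-1}\mathbb E\Big[T\,\ell\big(A_{\lfloor m/2\rfloor}(z_1,\dots,z_{\lfloor m/2\rfloor})(x_0)-f_\rho(x_0)\big)\Big],$$
where $z_j:=(x_j,y_j)$.

In each term, bound $T$ by the minimum over the $n-1-\lfloor m/2\rfloor$ unused sample points. That minimum is independent of the loss and has expectation at most $\Lambda/(n-\lfloor m/2\rfloor)\le2\Lambda/n$. The whole expression is thus at most $4\Lambda^2n^{-1}\sum_{m<n}R_m(A,\rho)$. Since $\ell$ is bounded and Lipschitz, (7) completes the proof. ■

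### 5.2 Binary Labels

For binary labels the averaging and the constant factor disappear.

**Theorem 8** *Let $A$ be a symmetric algorithm for labels $\pm1$ with predictions in $[-1,1]$. There is an $\varepsilon$-Hilbertian s.i.p. RKBS $\mathcal B$ such that, for every $\Lambda\ge1$, every $\rho$ on $X\times\{-1,1\}$ with input density in $[1/\Lambda,\Lambda]$, and every $n$,*
$$\mathbb P\big(|f_{\mathbf z}(x_0)-A_n(\mathbf z)(x_0)|>2/n\big)\le C_\Lambda/n .$$
*Consequently $|R_n(\mathcal B,\rho)-R_n(A,\rho)|\le C_\Lambda'/n$. Both conclusions hold also for the support vector machine, and for the regularization network with $0<\mu\le\mu_n$, for suitable $\mu_n$ independent of $\rho$.*

**Proof** Let $\lambda$ be uniform on $\{-1,1\}$, so that $\rho\in\mathcal P(\lambda,2\Lambda)$. For $m\le n_i$, approximate $A_m$ in probability by a rule $D_{i,m}$ with values in $(-1,1)$ that sees inputs only through their cubes in a fine grid $\mathcal G_i$. Averaging over permutations and the global sign makes $D_{i,m}$ symmetric.

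Define stages as in the previous proof, but cut each column into its own cubes. For $v\in\{-1,1\}^J$ with $|J|<n_i$, consider the sample with label $1$ in $Z_k$ and labels $v_l$ in $Q_{k,l}$, $l\in J$. Define the coordinates of $u^{J,v}$ outside $J$ to be the predictions of $D_{i,|J|+1}$ from this sample. For larger $J$, set them equal to zero. Apply Lemma 4, and then Proposition 6 with tolerance $1/n_i$.

In the definition of an exceptional sample, replace (6) by $|D_{i,n}(\mathbf z)(x_0)-A_n(\mathbf z)(x_0)|\le1/n_i$. The event $\Omega$ again has probability at least $1-C_\Lambda/n$. On $\Omega$, symmetry and (3) show that each of the three schemes predicts within $1/n_i$ of $D_{i,n}(\mathbf z)(x_0)$. ■

### 5.3 Minimax Optimality

We come to the main consequence. The families below need not be convex, compact or smooth.

**Theorem 9** *(a) Let $\mathcal Q$ be any family of distributions on $X\times\{-1,1\}$ that is closed under $y\mapsto-y$ and has input densities in $[1/\Lambda,\Lambda]$. There is an $\varepsilon$-Hilbertian s.i.p. RKBS $\mathcal B$ such that, for all $n$,*
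$$\sup_{\rho\in\mathcal Q}R_n(\mathcal B,\rho)\le\inf_A\sup_{\rho\in\mathcal Q}R_n(A,\rho)+\frac{C_\Lambda}{n}.$$

*(b) Fix $\sigma>0$. For $r\in\mathbb N$, let $\mathcal Q_r$ be a family of distributions with $|f_\rho|\le1$, independent $N(0,\sigma^2)$ noise, and input densities in $[1/\Lambda_r,\Lambda_r]$. Suppose that some algorithm has risk $O(e_{r,n})$ uniformly on $\mathcal Q_r$, where $e_{r,n}>0$ and $n^{a_r}e_{r,n}$ is nondecreasing in $n$ for some $a_r\in(0,1)$. Then there is one $\varepsilon$-Hilbertian s.i.p. RKBS $\mathcal B$ such that*
$$\sup_{\rho\in\mathcal Q_r}R_n(\mathcal B,\rho)=O(e_{r,n})\qquad\text{for every }r.$$

**Proof** For (a), take for each $n$ a rule within $1/n$ of the minimax risk and clip it to $[-1,1]$. Average it over permutations and the global sign. By convexity of the squared loss and symmetry of $\mathcal Q$, its maximal risk does not increase. Apply Theorem 8.

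For (b), Proposition 11 in the appendix provides a single equivariant algorithm with risk $O(e_{r,m})$ on each $\mathcal Q_r$. Here we use $e_{r,k}\le(m/k)^{a_r}e_{r,m}$ for $k\le m$, which also gives $(\log m)/m=O(e_{r,m})$. The same inequality shows that $n^{-1}\sum_{m=1}^ne_{r,m}\le e_{r,n}/(1-a_r)$. Apply Theorem 7 with the Cauchy law. ■

Part (b) applies, for example, to bounded Besov balls and to the composition classes of Schmidt-Hieber (2020), simultaneously for countably many choices of their parameters. On some Besov balls all linear estimators lose a power of $n$ (Donoho and Johnstone, 1998).

Theorems 2 and 9 together show how little the kernel determines. In part (b), $\mathcal B$ and its associated RKHS have the same functions, the same kernel and nearly the same norm. Interpolation attains the prescribed rates in the first space and no polynomial rate in the second.

## 6. Renorming a Besov Space

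The spaces above are built around the algorithm, and their functions vanish on a face of the cube. We now show that for Hölder classes the underlying function space can be classical and independent of the algorithm.

Let $X=\mathbb T^d$ and $\gamma,\sigma\in(0,1)$. Let $\mathcal F_M$ be the set of functions satisfying $|g|\le1-\sigma$ and $|g(x)-g(x')|\le M|x-x'|^\gamma$. With notation local to this section, put
$$c:=\frac{\gamma}{4d},\quad p:=\frac{2d}\gamma,\quad \theta:=\min\Big\{\frac c{4p},\frac{\sigma^4}{1024}\Big\},\quad q:=\frac2\theta,\quad \alpha:=\frac\theta{20},\quad \beta:=\frac{1/p-\theta}{10},$$
and $s:=d/q+\alpha$, $s':=d/p-\beta$. Then $0<s,s'<\gamma$, $\theta<cs'/2$, and
$$1/q+10\alpha=\theta=1/p-10\beta. \tag{8}$$

Let $h=\sum_{m\ge0}h_m$ be a smooth Littlewood–Paley decomposition. We use $E:=B^s_{q,2}\cap B^{s'}_{p,2}$, normed by
$$\|h\|_E^2:=\sum_m[h]_m^2,\qquad [h]_m^2:=4^{ms}\|h_m\|_q^2+4^{ms'}\|h_m\|_p^2 .$$
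This is a closed subspace of an $\ell^2$-sum of copies of $L^p$ and $L^q$. It is therefore uniformly convex and uniformly Fréchet differentiable.

We need the following standard facts (Schmeisser and Triebel, 1987). The embedding $C^\gamma\subset E$ is compact, and $E\subset C^\alpha$. For $r\in\{p,q\}$ we have $\|h_m\|_r\le C\|h\|_r$ and $\|\nabla h_m\|_r\le C2^m\|h_m\|_r$. If $\|h(\cdot+t)-h\|_r\le L|t|^\gamma$, then $\|h_m\|_r\le CL2^{-m\gamma}$ for $m\ge1$. Finally, every trigonometric polynomial $P$ of degree $O(2^m)$ satisfies
$$\sum_Q\sup_Q|P|^r\le C2^{md}\|P\|_r^r, \tag{9}$$
where $Q$ runs over the dyadic cubes of side $2^{-m}$.

**Theorem 10** *Let $A$ be a symmetric algorithm with outputs in $\mathcal F_M$. Then $E$ has an equivalent norm, making it an s.i.p. RKBS, with the following property. Suppose that $\rho$ has labels $\pm1$, input density in $[1/\Lambda,\Lambda]$, and $f_\rho\in\mathcal F_M$. With probability at least $1-Cn^{-2}$, the minimal norm interpolant equals the support vector machine, is bounded by $1$, and satisfies*
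$$|f_{\mathbf z}(x)-f_\rho(x)|\le|A_n(\mathbf z)(x)-f_\rho(x)|$$
*at every $x$ at distance at least $n^{-10}$ from the sample. The constant $C$ depends only on $d,\gamma,\sigma,M,\Lambda$.*

**Proof** We prescribe an interpolant and a norming functional for each typical sample, and then apply Proposition 12 of the appendix.

*Good samples.* Call a sample of size $n\ge n_0$ good if the following hold.

1. Its inputs are $n^{-4}$-separated.
2. Every dyadic cube of side $2^{-m}$ contains at most $(\log n)^2\max\{1,n2^{-md}\}$ inputs.
3. Some $g$ in a fixed symmetric countable dense subset of $\mathcal F_M$ satisfies
$$\Big|\frac1n\sum_j(y_j-g(x_j))h(x_j)\Big|\le n^{-c}\|h\|_{C^\gamma},\qquad h\in C^\gamma. \tag{10}$$

Select the first such $g$, and average it with the negative of the one selected for the flipped sample. The result $g_{\mathbf z}\in\mathcal F_M$ satisfies (10) and depends symmetrically on $\mathbf z$. Let $a_{\mathbf z}$ be $A_n(\mathbf z)$ clipped pointwise to $[g_{\mathbf z}-1/\log n,\ g_{\mathbf z}+1/\log n]$. Then $a_{\mathbf z}\in\mathcal F_M$.

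By Lusin's theorem, discard a set of good samples of measure at most $e^{-n^2}$, for Lebesgue measure times counting measure, so that the remainder $\mathcal K_n$ is compact and $g_{\mathbf z},a_{\mathbf z}\in C(X)$ are continuous on it. We take $\mathcal K_n$ invariant under permutations and flipping.

Conditions 1 and 2 hold with probability $1-O(n^{-2})$, by a union bound and Chernoff's inequality. The unit ball of $C^\gamma$ has an $n^{-c}/16$-net with $\exp(O(n^{1/4}))$ elements. Hoeffding's inequality therefore shows that, with probability $1-O(n^{-2})$, the function $f_\rho$ satisfies (10) with half the bound, and empirical means over this ball are within $n^{-c}$ of their expectations. In particular, $\mathbf z\in\mathcal K_n$ with probability $1-O(n^{-2})$.

On these events, testing (10) with $h=g_{\mathbf z}-f_\rho$ gives $\int h^2d\rho_X=O(n^{-c})$. Hölder continuity and the lower density bound imply $\|h\|_\infty\le1/\log n$ for large $n$. The clipping interval then contains $f_\rho$, so
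$$|a_{\mathbf z}-f_\rho|\le|A_n(\mathbf z)-f_\rho| . \tag{11}$$

*The prescribed pairs.* For $\mathbf z\in\mathcal K_n$ put $\delta_n:=n^{-10}$ and
$$G_{\mathbf z}(x):=\sum_j(y_j-a_{\mathbf z}(x))\Big(1-\frac{|x-x_j|}{\delta_n}\Big)_+,\qquad F_{\mathbf z}:=a_{\mathbf z}+G_{\mathbf z}.$$
The function $F_{\mathbf z}$ interpolates the sample, and $|F_{\mathbf z}|\le1$. Let $\pi_j$ be the probability weights proportional to $1-y_jg_{\mathbf z}(x_j)$, so that $\sigma/(2n)\le\pi_j\le2/(\sigma n)$. Define
$$u_{\mathbf z}:=n^{-\theta}F_{\mathbf z},\qquad \nu_{\mathbf z}(h):=n^\theta\sum_j\pi_jy_jh(x_j).$$
Then $\nu_{\mathbf z}(u_{\mathbf z})=1$.

The function $G_{\mathbf z}$ is bounded by $2$, has Hölder constant $O(\delta_n^{-\gamma})$, and is supported on a set of measure $O(n\delta_n^d)$. With $t_m:=2^m\delta_n$, identity (8) gives
$$n^{-\theta}[G_{\mathbf z}]_m\le C(t_m^s+t_m^{s'})\min\{1,t_m^{-\gamma}\}. \tag{12}$$
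For $2^m\ge n^4$, condition 1, Hölder's inequality, (8) and (9) give
$$|\nu_{\mathbf z}(h_m)|\le C\min\{t_m^\beta,t_m^{-\alpha}\}[h]_m. \tag{13}$$
For $n^{c/2}<2^m<n^4$, condition 2 and (9) give instead the coefficient $C(\log n)\max\{n^{\theta-cs'/2},n^{-6\beta}\}$. For $2^m\le n^{c/2}$, inequality (10) gives the coefficient $Cn^{\theta-c}2^m$. The coefficients in these last two ranges sum to $o(1)$.

Hence the families $u_{\mathbf z}\in E$ and $\nu_{\mathbf z}\in E^*$ are bounded. Apart from terms of norm $o(1)$, both decay geometrically away from the levels with $t_m\approx1$.

*Comparison of two samples.* Let $\mathbf z\in\mathcal K_n$, $\mathbf z'\in\mathcal K_{n'}$ and $\tau:=n'/n$. Then
$$P:=\nu_{\mathbf z}(u_{\mathbf z'})=\tau^{-\theta}(1-\Delta),\qquad \Delta:=\sum_j\pi_j\big(1-y_jF_{\mathbf z'}(x_j)\big).$$
If $d_j$ is the distance from $x_j$ to the inputs of $\mathbf z'$ with label $y_j$, then
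$$\Delta\ge\frac{\sigma^2}{2n}\sum_j\min\{1,d_j/\delta_{n'}\}. \tag{14}$$
Set $\tau_0:=\sigma^2/256$ and take $n_0$ large. There are four cases.

- If $n'\le\sqrt n$, split the levels at $2^m=n^8$. The coefficients of $\nu_{\mathbf z}$ below this level sum to $o(1)$, and $[u_{\mathbf z'}]_m=o(1)$ uniformly above it. Hence $P\le1/2$.
- If $\sqrt n<n'\le\tau_0n$, each spike of $\mathbf z'$ contains at most one input of $\mathbf z$. Applying (10) to $a_{\mathbf z'}$ gives $1-\Delta\le Cn^{-c}+4\tau/\sigma$. Thus $P\le Cn^{\theta-c}+4\sqrt\tau/\sigma\le1/2$.
- If $\tau_0\le\tau\le1$, at least $n-n'$ inputs miss those spikes, so $\Delta\ge\sigma^2(1-\tau)/2$. Also $1-\tau^\theta\le\theta(1-\tau)/\tau_0\le\Delta/2$. Hence $1-P\ge\Delta/2$.
- If $\tau\ge1$, then $P\le\tau^{-\theta}$ and $P\le\max\{0,1-\Delta\}$.

So $P\le1$ always, and $P\to1$ forces $\tau\to1$ and $\Delta\to0$.

We claim that $P\to1$ also forces $u_{\mathbf z}-u_{\mathbf z'}\to0$ and $\nu_{\mathbf z}-\nu_{\mathbf z'}\to0$. Along sequences with bounded $n$, this follows from compactness and continuity. Indeed, by (14), $P=1$ means that the samples agree up to order.

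Suppose that $n\to\infty$. By (14) and separation, all but $o(n)$ points of the two samples can be matched in pairs with equal labels at distance $o(\delta_n)$. Apply (10) to both samples with $h=g_{\mathbf z}-g_{\mathbf z'}$ and subtract. This gives $n^{-1}\sum_jh(x_j)^2\to0$. Thus, for all but $o(n)$ matched pairs, the spike heights differ by $o(1)$, and so do the numbers $n\pi_j$. It follows that
$$\|G_{\mathbf z}-G_{\mathbf z'}\|_r=o\big((n\delta_n^d)^{1/r}\big),\qquad r\in\{p,q\}.$$
With (12), this proves $u_{\mathbf z}-u_{\mathbf z'}\to0$.

Now consider the levels for which $t_m$ lies in a fixed compact subset of $(0,\infty)$. By Hölder's inequality and (9), the changed weights and unmatched points contribute $o(1)[h]_m$ to $(\nu_{\mathbf z}-\nu_{\mathbf z'})(h_m)$. By (9) applied to $\nabla h_m$, so do the displacements of size $o(\delta_n)$. Estimate (13) and the bounds following it control the remaining levels. The claim follows.

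*Conclusion.* Proposition 12 yields an equivalent s.i.p. norm in which every $u_{\mathbf z}$ and every $\nu_{\mathbf z}$ has norm one. If $y_jf(x_j)\ge1$ for all $j$, then
$$\|f\|\ge\nu_{\mathbf z}(f)\ge n^\theta=\|F_{\mathbf z}\| .$$
By uniqueness, $F_{\mathbf z}$ solves both the interpolation problem and the margin problem. It equals $a_{\mathbf z}$ outside the spikes, and (11) completes the proof. ■

Fix an input density bounded above and below, and any class $\mathcal F=-\mathcal F\subseteq\mathcal F_M$. Projecting onto the convex set $\mathcal F_M$ in $L^2(\rho_X)$ and symmetrizing do not increase the maximal risk of an algorithm. Theorem 10 therefore gives an equivalent norm on $E$ for which interpolation attains the minimax risk of $\mathcal F$ up to an additive $O(n^{-2})$.

## 7. Conclusion

With noisy labels, minimal norm interpolation has no polynomial rate in a fixed separable RKHS. In a fixed s.i.p. RKBS, under the assumptions of Theorem 9, it attains the best rates available to any method, and for binary labels it attains the minimax risk up to $O(1/n)$. The difference can lie in an arbitrarily small perturbation of the norm. General lower bounds for Banach interpolation must therefore use more than the kernel, the isomorphism class, or qualitative uniform convexity and smoothness.

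Our norms depend on the target classes. The parameters in Section 4 may decrease extremely fast, and the norm in Section 6 comes from a category argument. It remains open which optimal rates can be reached with efficiently computable norms, and whether the constant factor for real labels can be removed.

## Appendix A.

We first show that, for Gaussian noise, equivariance and adaptation to countably many algorithms cost little.

**Proposition 11** *Fix $\sigma>0$ and algorithms $A^{(1)},A^{(2)},\dots$. There is an equivariant algorithm $A$ with the following property. If $|f_\rho|\le1$, the noise is independent $N(0,\sigma^2)$, and $k:=\lfloor(m-1)/3\rfloor\ge\max\{r,2\}$, then*
$$R_m(A,\rho)\le C_\sigma\Big(R_k(A^{(r)},\rho)+\frac{\log k}{k}\Big).$$

**Proof** Clip the given algorithms to $[-1,1]$. Output zero if $k<2$ or $y_1=0$. Otherwise take three disjoint blocks of $k$ sample points, none containing the first point.

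For $t\in k^{-4}\mathbb Z$ with $0<|t|\le k$, put $c_t:=t/y_1$. Call $t$ admissible if the mean of $(c_ty_j)^2$ over the first block is at least $\sigma^2/2$. For each admissible $t$ and each $r\le k$, run $A_k^{(r)}$ on the second block with labels $c_ty_j$, and divide the result by $c_t$. Among these candidates and zero, output the one with least squared error on the third block, breaking ties by index. The numbers $c_ty_j$ are invariant under rescaling the labels, so $A$ is equivariant.

With probability $1-O(1/k)$, we have $1/k\le|y_1|\le k$, and the mean of $y_j^2$ over the first block lies in $[0.9\sigma^2,2(1+\sigma^2)]$. Condition on such values of the first point and block. All candidates are then bounded by a constant depending on $\sigma$. The grid point $t$ nearest to $y_1$ is admissible and has $|c_t-1|\le k^{-3}$. For this $t$, the law of the rescaled second block is within $O(k^{-2})$ of $\rho^k$ in total variation. The corresponding candidate has mean squared error at most $R_k(A^{(r)},\rho)+O(k^{-2})$.

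Now condition also on the second block. For a candidate $g$, let
$$U_g:=(g(x)-y)^2-(f_\rho(x)-y)^2,\qquad e_g:=\mathbb EU_g=\|g-f_\rho\|^2_{L^2(\rho_X)}.$$
For a small constant $s=s(\sigma)>0$,
$$\mathbb Ee^{-sU_g}=\mathbb E\exp\big(-(s-2s^2\sigma^2)(g(x)-f_\rho(x))^2\big)\le e^{-se_g/2}.$$
Let $\overline U_g$ be the average over the third block. There are $O(k^6)$ candidates, so $\mathbb E\max_g(e_g/2-\overline U_g)=O((\log k)/k)$. The selected candidate minimizes $\overline U_g$. Its expected error is thus at most $2\min_ge_g+O((\log k)/k)$. The excluded event contributes $O(1/k)$ because $\ell\le4$. ■

The second result prescribes part of the duality mapping. Related extension theorems for smooth convex bodies are due to Azagra and Mudarra (2020). The category argument follows Fabian et al. (1982).

**Proposition 12** *Let $E$ be a uniformly convex and uniformly Fréchet differentiable Banach space. Let $(u_i,\nu_i)$ be a nonempty bounded family in $E\times E^*$, closed under changing both signs, with $\nu_i(u_j)\le1=\nu_i(u_i)$. Suppose that, along any sequence of pairs of indices, $\nu_i(u_j)\to1$ implies $\|u_i-u_j\|+\|\nu_i-\nu_j\|\to0$. Then $E$ has an equivalent uniformly convex and uniformly Fréchet differentiable norm in which all $u_i$ and $\nu_i$ have norm one.*

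**Proof** Let $\mathcal N$ be the set of equivalent norms $N$ with $N(u_i)\le1$ and $N^*(\nu_i)\le1$ for all $i$. These inequalities force equality. The set $\mathcal N$ is complete in the metric $\sup_{f\ne0}|\log(N(f)/N'(f))|$. We first find a uniformly convex member.

For $t>0$, let $\eta(t)$ be the minimum of $1/2$ and $\inf\{1-\nu_i(u_j):\|u_i-u_j\|^2\ge t\}$. This function is positive and nondecreasing. Put $T:=4\sup_i\|u_i\|^2$, and define
$$\omega(t):=\frac1T\int_0^t\eta,\qquad F(f):=\sup_i\big\{\nu_i(f)+\omega(\|f-u_i\|^2)\big\}.$$
The function $F$ is even, convex, coercive and Lipschitz on bounded sets. Since $\omega\le\eta$ on $(0,T]$, we have $F(u_j)=1$ and $F(0)\le1/2$. Also $F\ge\nu_i$. Hence $\{F\le1\}$ is the unit ball of a norm $N_1\in\mathcal N$.

Let $f,g$ lie in this ball with $\|f-g\|\ge\epsilon$. By uniform convexity of $E$, there is $\delta>0$, independent of $f,g,i$, such that
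$$\Big\|\frac{f+g}2-u_i\Big\|^2\le\frac{\|f-u_i\|^2+\|g-u_i\|^2}2-\delta .$$
As $\omega$ is convex, increasing and superadditive, $F((f+g)/2)\le1-\omega(\delta)$. The Lipschitz property of $F$ now shows that $N_1$ is uniformly convex.

For $N\in\mathcal N$, the norms $((1-t)N^2+tN_1^2)^{1/2}$ belong to $\mathcal N$, are uniformly convex, and tend to $N$ as $t\downarrow0$. So the uniformly convex members are dense. They form a $G_\delta$ set, being the intersection over $k$ of the open sets of norms for which some $\delta>0$ satisfies
$$N(f),N(g)\le1+\delta,\quad N\Big(\frac{f+g}2\Big)\ge1-\delta\quad\Longrightarrow\quad\|f-g\|\le\frac1k .$$

The hypotheses are symmetric between $E$ and $E^*$, and passing to dual norms is an isometry. Hence the members of $\mathcal N$ with uniformly convex dual also form a dense $G_\delta$ set. These are exactly the uniformly Fréchet differentiable members. Baire's theorem gives a norm in both sets. ■

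## References

E. Abbe and C. Sandon. On the universality of deep learning. In *Advances in Neural Information Processing Systems 33*, 2020.

S. N. Afriat. The construction of utility functions from expenditure data. *Internat. Econom. Rev.*, 8: 67–77, 1967.

Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

D. Azagra and C. Mudarra. Prescribing tangent hyperplanes to $C^{1,1}$ and $C^{1,\omega}$ convex hypersurfaces in Hilbert and superreflexive Banach spaces. *J. Convex Anal.*, 27, 2020.

P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA*, 117: 30063–30070, 2020.

D. Beaglehole, M. Belkin and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 5, 2023.

M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? In *Proceedings of AISTATS*, 2019.

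S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In *Proceedings of COLT*, 2022.

G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41: 2554–2576, 2010.

P. L. Combettes, S. Salzo and S. Villa. Regularized learning schemes in feature Banach spaces. *Anal. Appl.*, 16: 1–54, 2018.

K. Donhauser, N. Ruggeri, S. Stojanovic and F. Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. In *Proceedings of ICML*, 2022.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26: 879–921, 1998.

M. Fabian, L. Zajíček and V. Zizler. On residuality of the set of rotund norms on a Banach space. *Math. Ann.*, 258: 349–351, 1982.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems 36*, 2023.

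Y. Li, H. Zhang and Q. Lin. Kernel interpolation generalizes poorly. *Biometrika*, 111, 2024.

Y. Lu, D. Lin and Q. Du. Which spaces can be embedded in $L_p$-type reproducing kernel Banach space? A characterization via metric entropy. arXiv:2410.11116, 2024.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings of COLT*, 2019.

H.-J. Schmeisser and H. Triebel. *Topics in Fourier Analysis and Function Spaces*. Wiley, Chichester, 1987.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48: 1875–1897, 2020.

H. Zhang, Y. Xu and J. Zhang. Reproducing kernel Banach spaces for machine learning. *Journal of Machine Learning Research*, 10: 2741–2775, 2009.
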